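# A subquadratic modulus-based dissection method for planar horizontal linear complementarity problems with diagonally dominant Z-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the horizontal linear complementarity problem $Ax-By=q$, where $A$ and $B$ are column diagonally dominant Z-matrices with positive diagonals whose joint sparsity graph is planar and of bounded degree. Such problems arise in mass-conserving models of cavitation, and the class contains pairs that are not monotone or even sufficient. We give a deterministic method that finds exactly complementary vectors with relative residual $\varepsilon$ in $n^{3/2+o(1)}\log^{O(1)}(2\kappa/\varepsilon)$ arithmetic operations, provided that a solution of scaled relative size at most $\kappa$ exists. Apart from subpolynomial and logarithmic factors, this is the cost of one linear solve by classical nested dissection. The proof rests on a determinantal inequality for totally nonnegative matrices. It shows that boundary Green functions of planar Markov chains can be compressed to high accuracy, without symmetry or smoothness of the coefficients.

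**Keywords:** horizontal linear complementarity problem; modulus equation; nested dissection; total nonnegativity; hierarchical matrix

**Mathematics Subject Classification:** 90C33, 65F05, 15B48, 68Q25

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for vectors $x,y$ such that

$$Ax-By=q,\qquad x\ge0,\qquad y\ge0,\qquad \langle x,y\rangle=0.\tag{1.1}$$

A principal source of large HLCPs is hydrodynamic lubrication with cavitation [1,2]. There $A$ discretizes diffusion and $B$ discretizes transport on a two-dimensional mesh. Both are Z-matrices, and conservation of mass makes both column diagonally dominant.

Mezzadri and Galligani developed projected and modulus-based splitting methods for (1.1) [3,4]. Each sweep is cheap, but the number of sweeps depends on the conditioning. Lin, Zhang and Xie [5] applied a spectral projection method to the modulus equation and tested it on two-dimensional grid problems. They assume that $(B-A)^{-1}A$ is positive semidefinite, give no complexity bound, and suggest looking for simpler assumptions. This raises the question of how much more expensive such a grid HLCP is than a linear system on the same grid.

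Several cases are understood. If $B=I$ and $A$ is a symmetric Laplacian, nearly linear time suffices [6]; see also [7]. Interior point methods need about $\sqrt n$ linear solves for monotone problems, but beyond that class their bounds grow polynomially with the handicap [8,9]. For strictly column dominant Z-pairs, parametric pivoting takes at most $n$ steps [10]. Combined with nearly linear M-matrix solvers [11,12], it costs roughly $n^2$ operations on sparse problems. We know of no earlier subquadratic bound, even on a square grid, that allows arbitrary such pairs and depends only logarithmically on conditioning.

We prove the bound $n^{3/2+o(1)}\log^{O(1)}(2\kappa/\varepsilon)$ for all solvable column dominant Z-pairs with positive diagonals on planar graphs of bounded degree (Theorem 4.2). Here $\kappa$ bounds the scaled size of a solution. The method follows the parametric path of the modulus equation but spends only about $\sqrt n$ operations per pivot. The obstacle is that the Schur complement on a separator has about $n$ entries, and every pivot can change all of them. We overcome it with the inequality

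$$\det X_{12}\,\det X_{21}\le 2^{-k^2/2}\operatorname{per}X$$

for a totally nonnegative matrix $X$ with four $k\times k$ blocks. It implies that two blocks of high numerical rank cannot cross in a planar network.

Several ingredients come from earlier work. Total nonnegativity of planar walk matrices is due to Fomin [13]. Two-colourings of superposed path families, which we use to prove the inequality, appear in the work of Rhoades and Skandera [14]. Our use of planarity is analogous to the Monge technique for shortest paths [15]. Hierarchical low-rank approximation of inverses is known for uniformly elliptic operators [16]. Dynamic nested dissection is known for undirected graphs, with randomization and polynomial dependence on $1/\varepsilon$ [17]. Our dynamic solver (Theorem 4.1) is deterministic, allows directed planar networks, and has polylogarithmic dependence on the accuracy.

Section 2 derives the equation to be solved and the results on planar networks. Section 3 states the algorithm, and Section 4 analyses it. Examples and conclusions follow in Sections 5 and 6.

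## 2. Equivalent equations and planar networks

We write $z^\pm=(|z|\pm z)/2$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\sigma_j$ is the $j$th largest singular value, taken as zero when $j$ exceeds a dimension. Logarithms written $\log$ have base two. Costs count exact arithmetic operations and comparisons. Let $D_A,D_B$ be the diagonal parts of $A,B$.

**Assumption 2.1.**

(a) $A$ and $B$ have positive diagonal entries, nonpositive off-diagonal entries and nonnegative column sums.

(b) The graph $\mathcal G$ that joins $i\ne j$ whenever one of $a_{ij},a_{ji},b_{ij},b_{ji}$ is nonzero is planar, and its degrees are bounded by a constant.

(c) For a known $\kappa\ge1$, problem (1.1) has a solution with $\|D_Ax^*\|_1+\|D_By^*\|_1\le\kappa\|q\|_1$.

We may suppose that $n\ge2$ and $\|q\|_1=1$. For $0<\varepsilon<1$, put $\gamma=\varepsilon/(4\kappa)$ and

$$P=(1-\gamma)(I-AD_A^{-1}),\quad Q=(1-\gamma)(I-BD_B^{-1}),\quad s=q^+,\quad c=(I-Q)^{-1}q^- .$$

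Then $P,Q\ge0$ have column sums at most $1-\gamma$, and $0\le c_i\le1/\gamma$. Define

$$F(u)=u-Q\min(u,c)-P(u-c)^+-s.\tag{2.1}$$

In the equation $F(u)=0$, vertex $i$ routes its first $c_i$ units of flow according to $Q$ and the rest according to $P$.

**Theorem 2.1.** *Under Assumption 2.1, let $\|F(u)\|_1\le\varepsilon/4$ and $z=u-c$. Then $x=D_A^{-1}z^+$ and $y=D_B^{-1}z^-$ are nonnegative and complementary, and $\|Ax-By-q\|_1\le\varepsilon$.*

*Proof.* The map $\Phi(z)=(I-AD_A^{-1})z^+-(I-BD_B^{-1})z^-$ is nonexpansive in $\|\cdot\|_1$ and vanishes at $0$. Since $\min(u,c)=c-z^-$, we have
$$F(u)=E(z):=z-(1-\gamma)\Phi(z)-q .$$
For $z^*=D_Ax^*-D_By^*$, the value $E(z^*)=\gamma\Phi(z^*)$ has 1-norm at most $\varepsilon/4$. Hence
$$\gamma\|z-z^*\|_1\le\|E(z)-E(z^*)\|_1\le2\gamma\kappa ,$$
and so $\|z\|_1\le3\kappa$. The result follows from $Ax-By-q=E(z)-\gamma\Phi(z)$. □

**Definition 2.1.** A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. A *network* is a directed graph with nonnegative edge weights. The weight of a walk is the product of its edge weights.

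We use the following published facts.

**Lemma 2.1.** *Let a finite network be drawn without crossings in a disk, with sources $a_1,\dots,a_m$ and sinks $b_m,\dots,b_1$ in this cyclic order on the boundary. Let $X_{ij}$ be the total weight of the walks from $a_i$ to $b_j$, and suppose that all walk sums converge.*

*(i) [13] The matrix $X$ is TN.*

*(ii) [18] If the network is acyclic, each minor of $X$ is the total weight of the vertex-disjoint path families joining the corresponding sources and sinks.*

*(iii) [19] Every square TN matrix arises from such an acyclic network.*

**Theorem 2.2.** *If $X=\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix}$ is TN with $k\times k$ blocks, then*
$$\det X_{12}\,\det X_{21}\le2^{-k^2/2}\operatorname{per}X,\tag{2.2}$$
*where $\operatorname{per}$ denotes the permanent.*

*Proof.* Represent $X$ as in Lemma 2.1(iii), adding pendant edges so that the sources and sinks have degree one. The left side of (2.2) is the total weight of the pairs consisting of

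- $k$ disjoint red paths from the first $k$ sources to the last $k$ sinks, and
- $k$ disjoint blue paths from the last $k$ sources to the first $k$ sinks.

The permanent is the total weight of all systems of $2k$ paths that match the sources to the sinks. We fix the edge multiset $\Sigma$ of a red–blue pair and compare how often it is counted on the two sides.

Every vertex is traversed at most twice. The twice-traversed vertices, joined by the doubled edges, form disjoint directed paths, possibly single vertices. Call them *junctions*, and let there be $p$ of them. The remaining edges form *segments*, each running from a source or junction to a junction or sink. Every junction has two incoming and two outgoing segments.

At each junction we may match the incoming segments to the outgoing ones in two ways. Since the network is acyclic, this gives $2^p$ distinct path systems with edge multiset $\Sigma$.

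A red–blue pair with multiset $\Sigma$ is determined by the colours of the segments. Join the two incoming segments of each junction by an *in-link*, and the two outgoing ones by an *out-link*. Linked segments must have different colours. The components of the link graph are paths and alternating cycles. A path component contains a segment at a source or sink, so its colouring is forced. Thus at most $2^{\lambda}$ pairs have multiset $\Sigma$, where $\lambda$ is the number of cycles.

Let $\lambda_1$ count the cycles with exactly one in-link. Such a cycle consists of two segments that leave a common junction and enter a common junction. Fix one red–blue pair with multiset $\Sigma$. By planarity, each red path meets each blue path, and their first meetings are $k^2$ distinct junctions. The in-link at a first meeting lies in none of these $\lambda_1$ cycles, because the two paths would then have met earlier. Hence $p-\lambda_1\ge k^2$. Every other cycle has at least two in-links, so
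$$\lambda\le\lambda_1+\tfrac12(p-\lambda_1)\le p-\tfrac12k^2 .$$
Summing over $\Sigma$ proves (2.2). □

**Theorem 2.3.** *Let a finite network be drawn without crossings in a disk or an annulus, with some boundary vertices designated as terminals. Let $Y_{ab}$ be the total weight of the nonempty walks from terminal $a$ to terminal $b$ with no intermediate terminal. Suppose that the sums over walks with no intermediate terminal converge and that $Y$ has row sums at most $H$.*

*Partition the terminals into $p$ boundary arcs, each with at most $N$ terminals. Then, for every $k\ge1$, all but at most $5p$ ordered pairs of arcs satisfy*
$$\sigma_{2k}(Y[\mathcal I,\mathcal J])\le2NH\,2^{-k/4}.\tag{2.3}$$
*In the annulus, only pairs with $\mathcal I$ on the first circle and $\mathcal J$ on the second are considered.*

*Proof.* Put $\mu=H^k2^{-k^2/4}$. Call a pair of index sets $(\mathcal I,\mathcal J)$ *thick* if some $k$-subset $\mathcal I'\subseteq\mathcal I$ satisfies
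$$\sum_{\mathcal J'\subseteq\mathcal J,\ |\mathcal J'|=k}|\det Y[\mathcal I',\mathcal J']|>\mu .$$
For $2k$ fixed rows, the sum of the permanents over all choices of $2k$ columns is at most $H^{2k}$. Summing (2.2) over the columns therefore gives the following fact.

(∗) In a TN matrix with row sums at most $H$, if $\mathcal I_1<\mathcal I_2$ and $\mathcal J_1<\mathcal J_2$, then $(\mathcal I_1,\mathcal J_2)$ and $(\mathcal I_2,\mathcal J_1)$ are not both thick.

Also, if $Z$ has at most $N$ rows and columns and its $k\times k$ minors are bounded by $\mu$ in absolute value, then
$$\sigma_k(Z)\le\|{\textstyle\bigwedge^k}Z\|^{1/k}\le NH2^{-k/4}.\tag{2.4}$$

*The disk.* Regard pairs of distinct arcs as directed chords of a $p$-gon. If two chords cross, their four arcs occur in the cyclic order $\mathcal I_1,\mathcal I_2,\mathcal J_2,\mathcal J_1$, up to reflection, where the chords are $(\mathcal I_1,\mathcal J_2)$ and $(\mathcal I_2,\mathcal J_1)$. Delete the edges entering $\mathcal I_1\cup\mathcal I_2$, the edges leaving $\mathcal J_1\cup\mathcal J_2$, and all other terminals. Lemma 2.1(i) and (∗) show that the two chords are not both thick.

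A noncrossing family has at most $4p$ directed chords, and there are $p$ diagonal pairs. Estimate (2.4) applies to every other pair.

*The annulus.* Lift the network to the universal cover, which is a strip. Let $\widetilde Y$ be the walk matrix from its first boundary line to its second. It has row sums at most $H$. It is TN, because each finite submatrix is a limit of matrices covered by Lemma 2.1(i). Number the lifted arcs $\mathcal I_\alpha,\mathcal J_\beta$ by integers. The deck transformation shifts $(\alpha,\beta)$ by $(p_1,p_2)$, where $p_1+p_2=p$.

Call $\alpha$ active if $\mathcal I_\alpha$, paired with all columns, is thick for $\widetilde Y$. For active $\alpha$, let $r_\alpha$ be the largest $\beta$ for which $(\mathcal I_\alpha,\mathcal J_{\ge\beta})$ is thick. Let $l_\alpha$ be the smallest $\beta$ for which $(\mathcal I_\alpha,\mathcal J_{\le\beta})$ is thick. Both exist because the series defining thickness converge.

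By (∗), $r_\alpha\le l_{\alpha'}$ whenever $\alpha<\alpha'$ are active. The nonempty intervals $[l_\alpha,r_\alpha]$ thus have disjoint interiors. By periodicity they contain at most $p_1+p_2$ pairs $(\alpha,\beta)$ per period. Declare the projections of these pairs exceptional.

For any other pair $(\mathcal I,\mathcal J)$, fix a lift $\mathcal I_\alpha$. The lifts of $\mathcal J$ split into at most two sets, neither of which is thick with $\mathcal I_\alpha$. So $Y[\mathcal I,\mathcal J]$ is a sum of at most two matrices, each obtained from a non-thick block by adding together the columns that have the same projection. By multilinearity, their $k\times k$ minors are bounded by $\mu$. Now (2.4) gives (2.3). □

## 3. Algorithm

We describe the method for connected $\mathcal G$. Otherwise it is applied to each component with the same parameters. Fix a drawing of $\mathcal G$ on the sphere.

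We first build a tree of connected vertex sets, called *regions*, whose root is the whole vertex set $V$. For a region $R$ with $|R|\ge3$, extend the drawing of $\mathcal G[R]$ to a triangulation. Miller's theorem [20] gives, in linear time, a simple cycle with $O(\sqrt{|R|})$ vertices and at most $2|R|/3$ vertices on either side. Let $\Gamma_R$ be its vertex set, listed along the cycle. For $|R|\le2$, let $\Gamma_R=R$. The children of $R$ are the components of $\mathcal G[R\setminus\Gamma_R]$.

The tree has at most $n$ regions and $\ell=O(\log n)$ levels. Let $\partial R$ be the set of vertices of $R$ that have a neighbour outside $R$. Each such neighbour lies in the separator of an ancestor. Since degrees are bounded,
$$|\Gamma_R|+|\partial R|+\sum_{S\text{ child of }R}|\partial S|=O(\sqrt n).\tag{3.1}$$

Call a matrix $W\ge0$ *admissible* if it is supported on the edges of $\mathcal G$ and has column sums at most $1-\gamma$. We view $W_{ji}$ as the weight of the edge $i\to j$. For a vertex set $U$, put $G_U=(I-W_{UU})^{-1}$. Then $G_U\ge0$ and $\|G_U\|_1\le1/\gamma$.

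For disjoint sets $U,T$ and vectors $f,g$, define the Schur complement and the *reduction* $(\hat f,\hat g,\pi)$ by
$$\begin{gathered}M(U,T)=I-W_{TT}-W_{TU}G_UW_{UT},\\ \hat f=f_T+W_{TU}G_Uf_U,\qquad \hat g=g_T+W_{UT}^\top G_U^\top g_U,\qquad \pi=g_U^\top G_Uf_U .\end{gathered}\tag{3.2}$$
Block elimination shows that $v=G_{U\cup T}f$ satisfies
$$v_T=M(U,T)^{-1}\hat f,\qquad v_U=G_U(f_U+W_{UT}v_T),\qquad g^\top v=\pi+\hat g^\top v_T .\tag{3.3}$$
Here and below, vectors are restricted to the relevant index set.

For a region $R$, put
$$K_R=G_R[\partial R,\partial R],\qquad M_R=M(R\setminus\Gamma_R,\Gamma_R).$$
The *summary* of $(f,g)$ on $R$ is the triple
$$\big((G_Rf)_{\partial R},\ (G_R^\top g)_{\partial R},\ g^\top G_Rf\big).$$
The matrix $G_{R\setminus\Gamma_R}$ is block diagonal over the children $S$, and $\partial R\subseteq\Gamma_R\cup\bigcup_S\partial S$. Hence (3.2), (3.3) and their transposes compute the summary on $R$ from those on its children. This needs one solve with each of $M_R,M_R^\top$, one product with each $K_S,K_S^\top$, and $O(\sqrt n)$ further operations. We call this a *merge*.

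Flow is passed down the tree only when necessary. A vector $a$ records the flow already delivered to the vertices. Each region has a *buffer* $(\tau_R,f_R)$, with $f_R$ supported on $\partial R$, which represents the undelivered flow
$$v^R=G_R(\tau_Rs+f_R).$$
Given weights $w\ge0$, the *load* of $R$ is $w^\top v^R$. It is obtained from the summary of $(s,w)$ in $O(1+|\partial R|)$ operations.

To *open* $R$, do the following.

1. Compute $v=(v^R)_{\Gamma_R}$ by (3.2) and (3.3), using the summaries and the matrices $K_S$ of the children.
2. Add $v$ to $a_{\Gamma_R}$.
3. Add $(\tau_R,\ (f_R)_S+W_{S\Gamma_R}v)$ to the buffer of each child $S$, and clear the buffer of $R$.

By (3.3), an opening does not change
$$u=a+\sum_Rv^R.\tag{3.4}$$

**Algorithm 3.1.** Modulus-based dissection method for (1.1)

**Step 0:** Set $\delta=\varepsilon/(20n)$, $\theta=1/(6\ell)$, $t=0$ and $a=0$, and clear all buffers. Compute $c$. If $c_i\le\delta$, declare $i$ *switched*, take column $i$ of $W$ from $P$, and set $w_i=0$. Otherwise take it from $Q$ and set $w_i=1/c_i$. Compute all summaries of $(s,w)$.

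**Step 1:** Read $\lambda=w^\top G_Vs$ from the root summary and put
$$\Delta t=\min\{1-t,\ \theta/\max(\lambda,\theta)\}.$$
Set the root buffer to $(\Delta t,0)$ and increase $t$ by $\Delta t$.

**Step 2:** Open the root. Whenever an opening leaves a child with load at least $\theta$, open that child too.

**Step 3:** Consider each unswitched $i$ in the separator of an opened region. If $c_i-a_i\le\delta$, switch $i$: take column $i$ of $W$ from $P$ and set $w_i=0$. Otherwise set $w_i=1/(c_i-a_i)$. Then recompute the summaries on the opened regions, children first.

**Step 4:** If $t<1$, return to Step 1. Otherwise open all regions, parents first, and return
$$x=D_A^{-1}(a-c)^+,\qquad y=D_B^{-1}(a-c)^-.$$

**Remark 3.1.** When column $i$ or the weight $w_i$ changes in Step 3, every region containing $i$ has an empty buffer. Thus $u_i=a_i$ at that moment, and Step 3 changes no vector $v^R$ and no load.

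## 4. Convergence and complexity analysis

Put $\Lambda=n/(\gamma\delta)$, and let $\widetilde O$ hide fixed powers of $\log\Lambda$. Up to and including Theorem 4.1, $\gamma$ and $\delta$ may be any numbers in $(0,1/2)$.

Pad a matrix of order $N$ with zeros so that its order is a power of two. Call it *compressible* if its norm is at most $\Lambda$ and, for every $k\ge1$ and every dyadic block size $h$, all but $O(\ell N/h)$ of its aligned $h\times h$ blocks satisfy
$$\sigma_{8k}\le8\Lambda2^{-k/4}.$$
For an interval $T$ of $\Gamma_R$, let $M_T=M(U_T,T)$, where $U_T$ consists of $R\setminus\Gamma_R$ and the vertices of $\Gamma_R$ that precede $T$. In particular, $M_{\Gamma_R}=M_R$.

**Lemma 4.1.** *The sets $\partial R$ have orderings, independent of $W$ and computable in $O(n\log n)$ operations, such that every $K_R$ and every $M_T$ is compressible for every admissible $W$.*

*Proof.* The norm bounds follow from $\|K_R\|_1\le1/\gamma$ and $\|M_T\|_1\le2$.

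The separating cycle of a proper ancestor of $R$ is connected and avoids the drawing of $\mathcal G[R]$. All edges from $R$ to that cycle therefore lie in one face of $\mathcal G[R]$. So $\partial R$ splits into at most $\ell$ groups, each on its own face. List the groups consecutively, each in the order of its facial walk.

Attach to each vertex of $\partial R$ a pendant terminal in its assigned face, with weight one in both directions. The resulting terminal walk matrix is $K_R^\top$, and its row sums are at most $1/\gamma$. One group gives a network in a disk, and two groups give a network in an annulus.

At most $\ell$ aligned intervals of length $h$ meet more than one group, and they account for $O(\ell N/h)$ blocks. The other intervals are arcs. Summing the counts of Theorem 2.3 over the pairs of groups gives another $O(\ell N/h)$ exceptions.

For $M_T$ we may assume $|T|\ge3$. Cut the sphere along the path formed by $T$ in the triangulation of $\mathcal G[R]$. The result is a disk, with a left and a right copy of each vertex of $T$ on its boundary. Assign the edges of the path itself, and all edges at its two endpoints, to the left copies. Keep $U_T$ as the nonterminal vertices.

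Then $(I-M_T)^\top$ is the sum of the four left/right blocks of the terminal walk matrix, whose row sums are at most one. Theorem 2.3 applies with $O(N/h)$ arcs. The identity matrix affects only the diagonal blocks. □

The next lemma maintains a compressed matrix under updates. It uses binary-counter merging [21], so that each update is recompressed only $O(\log n)$ times.

**Lemma 4.2.** *Let $X_0=I,X_1,\dots,X_m$, with $m\le n^2$, be compressible matrices of order $N\le n$. Suppose that each increment $X_j-X_{j-1}$ is supplied as a rank-one product with error at most a known $\eta$. Assume $\log(1/\eta)=\widetilde O(1)$ and $\eta\le n^{-C_0\log^2n}$ for a sufficiently large constant $C_0$.*

*Then $X_j$ can be maintained with error $n^{O(\log^2n)}\eta$. The storage, the amortized update cost, and the cost of a product with the stored matrix or its transpose are all $\widetilde O(N)$.*

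*Proof.* Take $N$ to be the padded order. Choose $k=\widetilde O(1)$ with $16\Lambda2^{-k/4}\le\eta$, and put $\rho=\lceil16k\log(\Lambda/\eta)\rceil$.

For a difference $X=X_j-X_i$, call a dyadic block *regular* if it has $\sigma_{16k}\le\eta$. Subblocks of regular blocks are regular, and only $O(\ell N/h)$ blocks of size $h$ are irregular. We represent $X$ by a quadtree whose internal nodes are irregular blocks and whose leaves are stored in factored form with rank at most $\rho$. Storage and products then cost $\widetilde O(N)$.

We need a truncation procedure for an $h\times h$ matrix $Z$ given by factors with $O(\rho)$ columns. Run Gram–Schmidt with column pivoting for at most $\rho$ steps. Declare success as soon as all residual columns have norm at most $\tau$. Working on the factors, this costs $\widetilde O(h)$, and on success the error is at most $\sqrt h\,\tau$.

The procedure succeeds if $\|Z\|\le3\Lambda$, $\sigma_{16k}(Z)\le\tau/2$ and $\tau\ge6\eta$. Indeed, if $r\ge16k$ pivots exceed $\tau$, comparing volumes gives
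$$\tau^r<\sigma_1(Z)\cdots\sigma_r(Z)\le(3\Lambda)^{16k}(\tau/2)^{r-16k},$$
which forces $r<\rho$.

Now suppose that the sum of two stored quadtrees approximates a difference $X$ within $\eta'\ge\eta$. Set $\zeta_h=(8N)^{\log h}\eta'$. Process blocks recursively from the root, with threshold $\tau=6\zeta_{h/2}$ at size $h$.

- A block of size one is returned as a leaf.
- If the block lies within a leaf of both inputs, try to truncate their sum. On failure, process its four subblocks.
- Otherwise process the four subblocks first. If all four return leaves, try to truncate their union to one leaf.

By induction on $h$, each returned block has error at most $\zeta_h$, and each regular block is returned as a leaf. To see this, note that the matrix to be truncated has error at most $2\zeta_{h/2}$. On a regular block it therefore has $\sigma_{16k}\le3\zeta_{h/2}$, and truncation succeeds. After any successful truncation the error is at most $(2+6\sqrt h)\zeta_{h/2}\le\zeta_h$.

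Apart from the root, only children of irregular blocks and of internal input nodes are visited. The addition thus costs $\widetilde O(N)$ and multiplies the error by $n^{O(\log n)}$.

Finally, store $X_j-I$ as the sum of the differences over the dyadic time intervals in the binary expansion of $j$. Add two pieces whenever they have equal length. This takes $O(1)$ amortized additions per update, nested to depth $O(\log n)$. □

**Theorem 4.1.** *Let $\mathcal G$ be planar with bounded degree, and fix $C\ge1$. Start from $W=0$ and allow at most $n^2$ column replacements that keep $W$ admissible. There is a deterministic data structure with the following properties, where $\nu=2^{O(\sqrt{\log n})}$.*

*(i) Setup and storage cost $\widetilde O(\nu n)$. A replacement has amortized cost $\widetilde O(\nu\sqrt n)$.*

*(ii) Each of $K_R$, $M_R^{-1}$ and their transposes can be applied to a vector $f$ at cost $\widetilde O(\nu\sqrt n)$, with error at most $\Lambda^{-C\log n}\|f\|$.*

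*(iii) Any entry of $(I-W)^{-1}$ can be computed within $\delta$ at cost $\widetilde O(\nu\sqrt n)$.*

*Proof.* Let $b=2^{\lceil\sqrt{\log n}\rceil}$. Split each $\Gamma_R$ recursively into at most $b$ nearly equal intervals, down to single vertices. The depth of this interval tree is $D=O(\sqrt{\log n})$.

Using Lemmas 4.1 and 4.2, we maintain $K_R$ and the matrix $M_T$ for every interval $T$ of the tree. For every split $T=T_1\cup\dots\cup T_m$, we also maintain the matrices $M_{T_{\ge j}}$, where $T_{\ge j}=T_j\cup\dots\cup T_m$. All of these equal $I$ initially. Their total order is $\widetilde O(bn)$. Suppose for now that all stored errors are at most $\bar\eta=\Lambda^{-C_1\log n}$, with $C_1$ sufficiently large.

*Solves.* Block elimination gives
$$M_T=(I+\mathcal L\mathcal D^{-1})\,\mathcal D\,(I+\mathcal D^{-1}\mathcal U).\tag{4.1}$$
Here $\mathcal D=\operatorname{diag}(M_{T_j})$. The $j$th block column of the strictly lower triangular $\mathcal L$ is the off-diagonal part of the first block column of $M_{T_{\ge j}}$. The strictly upper triangular $\mathcal U$ is formed from the first block rows in the same way.

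Inverting the three factors takes three solves on each child interval and $O(b)$ stored products. Recursion yields a linear approximate inverse $Z_T$, which can be applied at cost $\widetilde O(3^Db|T|)$.

The inverses of the first and third factors in (4.1) are $(\mathcal D+\mathcal U)M_T^{-1}$ and $M_T^{-1}(\mathcal D+\mathcal L)$. Their norms are $\Lambda^{O(1)}$, because $M_T^{-1}$ is a submatrix of $G_{U_T\cup T}$. Each level of the recursion therefore magnifies errors by at most $\Lambda^{O(1)}$, and
$$\|Z_T-M_T^{-1}\|\le\Lambda^{O(D)}\bar\eta.$$
In particular, $\|I-Z_T\widetilde M_T\|\le1/2$ for the stored matrix $\widetilde M_T$.

Consequently, $\widetilde O(1)$ steps of the refinement $v\leftarrow v+Z_T(f-\widetilde M_Tv)$ reduce the error to $\Lambda^{O(1)}\|f\|$ times the error bound of $\widetilde M_T$ alone. The same procedure works for transposes and for the leading blocks indexed by $T_1\cup\dots\cup T_{j-1}$. All solves below are refined in this way.

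*Updates.* Let $W$ change to $W'=W+de_i^\top$. Only regions containing $i$ are affected. Using the old data, compute the summaries of $(d,e_i)$ on these regions by merging upwards. If a child $S$ does not contain $i$, then $d_S$ is supported on $\partial S$, and its summary is $(K_Sd_{\partial S},0,0)$.

The Sherman–Morrison formula gives
$$K_R'=K_R+\frac{(G_Rd)_{\partial R}\,(G_R^\top e_i)_{\partial R}^\top}{1-e_i^\top G_Rd},\qquad M_T'=M_T-\frac{\hat d\,\hat e^\top}{1-\pi},\tag{4.2}$$
where $(\hat d,\hat e,\pi)$ is the reduction of $(d,e_i)$ for $(U_T,T)$. The denominators are controlled by
$$|1-e_i^\top G_Ud|^{-1}=|1+e_i^\top G'_Ud|\le1+2/\gamma .$$

The reduction for $T=\Gamma_R$ is found during the merge. Given the reduction for an interval $T$ of the tree, write $T'=T_1\cup\dots\cup T_{j-1}$, $T''=T_{\ge j}$ and $M=M_T$. The reduction for $T''$ is
$$\big(\hat d_{T''}-M_{T''T'}M_{T'T'}^{-1}\hat d_{T'},\ \ \hat e_{T''}-M_{T'T''}^\top M_{T'T'}^{-\top}\hat e_{T'},\ \ \pi+\hat e_{T'}^\top M_{T'T'}^{-1}\hat d_{T'}\big).\tag{4.3}$$
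Restricting its two vectors gives the reduction for $T_j$.

We compute all the increments (4.2) first and then pass them to Lemma 4.2. The cost is $\widetilde O(3^Db^2\sqrt n)$ for each of at most $\ell$ regions. This proves (i).

*Accuracy.* Let $h_R$ be the height of $R$ in the region tree. Assign stage $2h_R+1$ to $M_R$ and stage $2h_R+2$ to $K_R$. Assign stage $2h_R+2+j$ to the new matrices created by splitting an interval of depth $j$ in $\Gamma_R$.

Because the solves are refined, the error of each increment depends only on error bounds of smaller stages. It passes through $O(\log n)$ evaluations of (3.2), (3.3), (4.2) and (4.3). Each evaluation magnifies it by at most $\Lambda^{O(1)}$.

By Lemma 4.2 and induction over the updates, the matrices of stage $j$ therefore satisfy an error bound
$$\eta_j=\Lambda^{C_2j\log^2n}\eta_0$$
for a suitable constant $C_2$. There are $O(\log n)$ stages. We can thus choose $\eta_0$ with $\log(1/\eta_0)=\widetilde O(1)$ so that the hypothesis of Lemma 4.2 holds at every stage and every $\eta_j\le\bar\eta$. This closes the induction and proves (ii).

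For (iii), the summary of $(e_j,e_i)$ vanishes on regions containing neither vertex. So at most $2\ell$ merges yield $e_i^\top G_Ve_j$, with error $\Lambda^{O(\ell)}\bar\eta\le\delta$. □

We now run Algorithm 3.1 with this data structure and with the parameters $\gamma,\delta$ of Sections 2 and 3. To analyse it, we define a *reference run*. It uses the same step lengths, weights, openings and switches as the actual run, but exact linear algebra. In the next lemma, $a$, $u$, $v^R$ and the loads belong to the reference run, and $\tilde a$ is the computed value of $a$.

**Lemma 4.3.** *If $C$ in Theorem 4.1 is large enough, Algorithm 3.1 stops after $\widetilde O(n)$ openings, and $\|F(\tilde a)\|_1\le5n\delta$.*

*Proof.* Put $N_0=1+18n\ell^2\ln\frac4{\gamma\delta}$ and $\xi=\frac12\min(\theta,\delta)$, and consider the first $N_0+2n$ openings.

The weights are at most $1/\delta$, and summaries are always recomputed from those of the children. Their errors are therefore at most $\Lambda^{O(\ell)-C\log n}$. The error of a buffer is a sum of at most $\Lambda^{O(1)}$ contributions from openings of its parent, so it grows by a factor $\Lambda^{O(1)}$ per level. For large $C$, the errors of $\lambda$, of all loads and of all entries of $a$ are at most $\xi$. We show that the rounds of Steps 1–3 use at most $N_0$ openings. Since each round and the final pass use at most $n$, these error bounds then hold throughout.

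All reference buffers are nonnegative, and each round increases $u$ by $\Delta t\,G_Vs\ge0$. After Step 1, every load is at most $3\theta/2$. For an unswitched vertex $i$, (3.4) gives
$$w_i(u_i-a_i)\le\tfrac32\ell\theta=\tfrac14 .$$
Also $c_i-a_i>\delta/2$ and $\frac12\le w_i(c_i-a_i)\le\frac32$. Hence
$$c_i-u_i\ge\tfrac12(c_i-a_i)>\delta/4.\tag{4.4}$$
So no vertex passes its threshold before it is switched.

Fix a region $R$ and $i\in R$. Let $r_i$ be the sum of $v_i^R$ over the earlier openings of $R$. Just before an opening of $R$, we have $a_i\le r_i$ and $r_i+v_i^R\le u_i$. While $i$ is unswitched, it follows that
$$w_iv_i^R\le\frac32\cdot\frac{v_i^R}{c_i-r_i}\le\frac32\ln\frac{c_i-r_i}{c_i-r_i-v_i^R}.$$
These terms telescope. By (4.4), the loads at all openings of $R$ sum to at most $\frac32|R|\ln\frac4{\gamma\delta}$.

Every opening in Step 2 has load at least $\theta/2$, except possibly that of the root in the last round. Since $\sum_R|R|\le n\ell$, there are at most $N_0$ such openings.

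At termination $t=1$ and $a=u$. Let $\bar u_i$ be the value of $u_i$ when $i$ was switched, or its final value if $i$ was never switched. Summing $(I-W)\Delta u=\Delta t\,s$ over the rounds gives
$$u=s+Q\bar u+P(u-\bar u).$$
By Remark 3.1, the switching rule and (4.4),
$$0\le\min(u_i,c_i)-\bar u_i\le2\delta .$$
Thus $F(u)=(P-Q)(\min(u,c)-\bar u)$ has 1-norm at most $4n\delta$. Finally, $F$ is 2-Lipschitz in $\|\cdot\|_1$ and $\|\tilde a-u\|_1\le n\delta/2$. □

**Theorem 4.2.** *Under Assumption 2.1, for every $0<\varepsilon<1$, Algorithm 3.1 deterministically computes $x,y\ge0$ with*
$$\langle x,y\rangle=0,\qquad\|Ax-By-q\|_1\le\varepsilon\|q\|_1 .$$
*It uses*
$$n^{3/2}\,2^{O(\sqrt{\log n})}\,\log^{O(1)}(2\kappa/\varepsilon)$$
*arithmetic operations and stores $n^{1+o(1)}\log^{O(1)}(2\kappa/\varepsilon)$ numbers.*

*Proof.* Since $5n\delta=\varepsilon/4$, the accuracy follows from Lemma 4.3 and Theorem 2.1.

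The matrix $I-Q$ is strictly column dominant, so elimination needs no pivoting. Planar nested dissection [22] computes $c$ in $O(n^{3/2})$ operations and $O(n\log n)$ storage.

Building $W$ takes $n$ column replacements, and the switches take at most $n$ more. There are $\widetilde O(n)$ openings and merges. By (3.1) and Theorem 4.1, each of these operations has amortized cost $\widetilde O(\nu\sqrt n)$. The bounds follow because $\Lambda=80n^2\kappa/\varepsilon^2$. □

**Remark 4.1.** Suppose that every column sum of $A$ and $B$ is at least $\gamma_0>0$ times the diagonal entry of that column. Then $\Phi$ is a contraction with factor $1-\gamma_0$. Assumption 2.1(c) holds with $\kappa=1/\gamma_0$, and the output also satisfies
$$\|D_A(x-x^*)\|_1+\|D_B(y-y^*)\|_1\le\varepsilon\|q\|_1/\gamma_0 .$$

## 5. Examples

The following examples indicate the scope of Theorem 4.2. We report no numerical experiments.

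**Example 5.1.** After scaling, the mass-conserving cavitation model [1] for a film of thickness $h>0$ reads
$$-\nabla\cdot(h^3\nabla p)-\partial_1(hr)=-\partial_1h,\qquad p,r\ge0,\qquad pr=0 .$$
Use conservative five-point differences for the first term and upwind differences for the second, on any part of a rectangular or cylindrical grid. Assumption 2.1(a) and (b) then hold for every positive film, however rough. Whenever the discrete problem is solvable, the film affects the cost only through $\log\kappa$. The test problems in [5, Examples 5.1 and 5.2], with nonnegative shifts, also satisfy (a) and (b).

**Example 5.2.** Let
$$A=\begin{pmatrix}1&0&0\\-1&1&0\\0&-1&1\end{pmatrix},\qquad B=A^\top .$$
Assumption 2.1(a) and (b) hold. For $x=(1,1,0)^\top$ and $y=(0,-1,-1)^\top$ we have $Ax=By$, while the products $x_iy_i$ are $0,-1,0$. The pair is therefore not column sufficient, and no positive diagonal scaling gives it a finite handicap.

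By contrast, the hypothesis of [5] forces $\langle x,y\rangle\ge\|y\|^2$ whenever $Ax=By$, because then $y=(B-A)^{-1}A(x-y)$. That hypothesis requires no sign pattern, so neither class contains the other.

## 6. Conclusions

For column diagonally dominant Z-matrices with positive diagonals on a planar graph of bounded degree, a solvable HLCP can be solved to high accuracy in $n^{3/2+o(1)}$ arithmetic operations, up to logarithmic factors in the accuracy and the solution size. Monotonicity, symmetry and smooth coefficients are not needed. The essential tool is inequality (2.2), which lets the separator matrices stay compressed along the whole pivoting path.

The result is asymptotic: its logarithmic factors are large, and we have not analysed rounding errors. Planarity is essential to the proof, and whether a subquadratic bound holds on three-dimensional meshes is left open.

## References

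1. M. Giacopini, M. T. Fowell, D. Dini, A. Strozzi, A mass-conserving complementarity formulation to study lubricant films in the presence of cavitation, *J. Tribol.*, **132** (2010), 041702.
2. H. Zheng, S. Vong, On the modulus-based successive overrelaxation iteration method for horizontal linear complementarity problems arising from hydrodynamic lubrication, *Appl. Math. Comput.*, **402** (2021), 126165.
3. F. Mezzadri, E. Galligani, Splitting methods for a class of horizontal linear complementarity problems, *J. Optim. Theory Appl.*, **180** (2019), 500–517.
4. F. Mezzadri, E. Galligani, Modulus-based matrix splitting methods for horizontal linear complementarity problems, *Numer. Algor.*, **83** (2020), 201–219.
5. T. Lin, H. Zhang, C. Xie, A modulus-based modified multivariate spectral gradient projection method for solving the horizontal linear complementarity problem, *AIMS Math.*, **10** (2025), 3251–3268.
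6. L. Chen, R. Peng, D. Wang, 2-norm flow diffusion in near-linear time, *Proc. FOCS*, 2021.
7. A. Vladu, Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices, arXiv:2504.20619, 2025.
8. M. E.-Nagy, L. A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.
9. H. Ma, L. A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.
10. J.-S. Pang, R. Chandrasekaran, Linear complementarity problems solvable by a polynomially bounded pivoting algorithm, *Math. Programming Stud.*, **25** (1985), 13–27.
11. M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, A. Sidford, Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations, arXiv:1811.10722, 2018.
12. A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford, Perron–Frobenius theory in nearly linear time, arXiv:1810.02348, 2018.
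13. S. Fomin, Loop-erased walks and total positivity, *Trans. Amer. Math. Soc.*, **353** (2001), 3563–3583.
14. B. Rhoades, M. Skandera, Temperley–Lieb immanants, *Ann. Comb.*, **9** (2005), 451–494.
15. J. Fakcharoenphol, S. Rao, Planar graphs, negative weight edges, shortest paths, and near linear time, *J. Comput. System Sci.*, **72** (2006), 868–889.
16. M. Bebendorf, W. Hackbusch, Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients, *Numer. Math.*, **95** (2003), 1–28.
17. G. Goranci, M. Henzinger, P. Peng, Dynamic effective resistances and approximate Schur complement on separable graphs, *Proc. ESA*, 2018.
18. B. Lindström, On the vector representations of induced matroids, *Bull. London Math. Soc.*, **5** (1973), 85–90.
19. F. Brenti, Combinatorics and total positivity, *J. Combin. Theory Ser. A*, **71** (1995), 175–218.
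20. G. L. Miller, Finding small simple cycle separators for 2-connected planar graphs, *J. Comput. System Sci.*, **32** (1986), 265–279.
21. J. L. Bentley, J. B. Saxe, Decomposable searching problems I: static-to-dynamic transformation, *J. Algorithms*, **1** (1980), 301–358.
22. R. J. Lipton, D. J. Rose, R. E. Tarjan, Generalized nested dissection, *SIAM J. Numer. Anal.*, **16** (1979), 346–358.
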